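\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Limits of event-triggered emulation of contractive controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, De Persis, Bisoffi and Tesi recently showed that a contractive controller designed from data admits two event-triggered implementations that keep the origin asymptotically stable. We determine how far this conclusion can be upgraded to incremental exponential stability when the controller is kept and the triggering policy is free. For a planar, two-input, globally contractive loop, every policy with minimum inter-event time $\tau\le1$ has incremental overshoot at least $\frac14R^{c\tau}$ on the ball of radius $R$, with $c$ proportional to the required decay rate. Conversely, consider any loop that is globally contractive in a constant metric and whose library has bounded first and second derivatives. For small $\tau$, a randomized schedule has overshoot $O(R^{C\tau})$. A randomized event-triggered policy gives global incremental exponential stability, with a minimum inter-event time of order $1/\log R$ on that ball. This order is therefore optimal in the worst case. In a second example, the two original policies with any small threshold have an overshoot that grows at least linearly in $R$.
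\end{abstract}

\section{Introduction}

Many control tasks require that the solutions of a system approach each other, and not only that they approach an equilibrium. Contraction \cite{LS} and incremental stability \cite{Angeli} express this requirement, and controllers that enforce it can be computed from data \cite{HDT}. When such a controller runs over a network, its output is held between transmissions, which an event-triggering policy \cite{Tabuada} tries to make infrequent.

Chen, De Persis, Bisoffi and Tesi \cite{CDBT} combine the contractive design of \cite{HDT} with two such policies, the error-state and the error-library threshold. They prove asymptotic stability of the origin and a positive minimum inter-event time, both of which are global in their pendulum example. They make no claim about the distance between two solutions of the sampled loop. The closest related results have a similar scope. Fast sampling preserves global exponential stability of an equilibrium for globally Lipschitz loops; see \cite{PF,Pro} and the references therein. Chen, Bullo and Dall'Anese \cite{CBD} show that a contractive continuous-time loop remains exponentially stable under fast periodic sampling. They obtain contraction of the sampled loop under a small-gain condition, which requires the open-loop plant to be contractive. We are not aware of an earlier lower bound on the sampling rate that incremental stability requires as the region grows.

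\textbf{Considered framework.}
We take a globally contractive loop of the form studied in \cite{CDBT}, with a library of functions whose first and second derivatives are bounded. The controller is fixed, as is usual in emulation. The sampling times may depend on the initial state in any way. We ask for the smallest overshoot $M$ in an estimate $|x(t;\xi)-x(t;\xi')|\le Me^{-\lambda t}|\xi-\xi'|$ on the ball of radius $R$.

\textbf{Contribution.}
Theorem~\ref{thm:lower} gives a planar two-input loop, with the pendulum library of \cite{CDBT}, for which every policy with minimum inter-event time $\tau\le1$ has $M\ge\frac14R^{c\lambda\tau}$, where $\lambda\le1$. For this loop, no policy combines a global minimum inter-event time with global incremental stability, even in the asymptotic sense.

Theorem~\ref{thm:upper} matches the bound, up to the constant in the exponent, for all loops in the framework, all small $\tau$ and all $\lambda$ below the contraction rate. It also gives an event-triggered policy that keeps $M$ bounded on the whole space, at a sampling rate of order $\log|x|$. A direct bound on the change of the controller's Jacobian between samples would call for a rate of order $|x|$. Both constructions use a random sequence that is drawn once, offline.

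Proposition~\ref{prop:thresholds} shows that the two policies of \cite{CDBT} and periodic sampling can be far from this optimum. All lower bounds concern the implementation of a given nonlinear controller. They can be avoided by passing to a linear high-gain controller, as explained in Section~\ref{sec:discussion}.

\textbf{Structure.}
Section~\ref{sec:problem} states the problem. Sections~\ref{sec:lower} and \ref{sec:upper} prove the lower and the upper bound. Section~\ref{sec:example} treats the two thresholds.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|$ for the induced norm. $\B_R$ is the closed ball of radius $R$ about the origin, and $Df$ is the Jacobian of $f$. For a signal $z$ attached to a solution with sampling times $t_k$, we set $\hat z(t):=z(t_k)$ on $[t_k,t_{k+1})$.

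\section{Problem formulation}\label{sec:problem}

\subsection{System and control objective}

Consider the loop
\begin{equation}\label{eq:loop}
\dot x=A\zeta(x)+Bu,\qquad u(t)=K\zeta(x(t_k)),\quad t\in[t_k,t_{k+1}),
\end{equation}
where $x\in\R^n$ and the library $\zeta(x)=(x,Q(x))$ is smooth, with $\zeta(0)=0$.

A \emph{policy} is any map that assigns to each initial state $\xi$ a sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. If the sequence is finite, the last input is held forever. This covers periodic, self-triggered and event-triggered rules, static or dynamic, as well as each realization of a randomized rule. The resulting solution is $x(t;\xi)$. A policy has \emph{minimum inter-event time} $\tau$ on a set if $t_{k+1}-t_k\ge\tau$ for all $k$ and all $\xi$ in that set.

\begin{definition}
Let $M\ge1$ and $\lambda>0$. The loop is \emph{$(M,\lambda)$-incrementally stable} on $\mathcal R\subseteq\R^n$ if
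\begin{equation}\label{eq:inc}
|x(t;\xi)-x(t;\xi')|\le Me^{-\lambda t}|\xi-\xi'|\qquad\forall\,\xi,\xi'\in\mathcal R,\ t\ge0 .
\end{equation}
We call $M$ the overshoot.
\end{definition}

\subsection{Scenario of interest}

\begin{assumption}\label{ass:lib}
The first and second derivatives of $\zeta$ are bounded on $\R^n$.
\end{assumption}

\begin{assumption}\label{ass:contr}
There are $S\succ0$ and $\beta>0$ such that $J(x):=(A+BK)D\zeta(x)$ satisfies $J(x)^\top S+SJ(x)\preceq-\beta S$ for all $x\in\R^n$.
\end{assumption}

Without sampling, Assumption~\ref{ass:contr} gives \eqref{eq:inc} on $\R^n$ with $\lambda=\beta/2$. It is what the contractive design \cite[(9)]{CDBT} delivers when the contraction region is $\R^n$. With noise-free data of full rank, the solutions of that program are the gains for which $[F_1\ F_2]:=A+BK$ satisfies
\[
F_1P+PF_1^\top+\Omega+F_2F_2^\top+PR_QR_Q^\top P\preceq0
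\]
for some $P=S^{-1}\succ0$. Here $\Omega\succ0$ is chosen by the designer and $DQ^\top DQ\preceq R_QR_Q^\top$. In our examples the continuous-time closed loop is $\dot x=-x$. Their gains thus solve the program, with $P=\Omega$ a small multiple of the identity.

With $e:=\zeta(\hat x)-\zeta(x)$, the two policies of \cite{CDBT} transmit when
\begin{equation}\label{eq:thresholds}
|e|=\sigma|x|\quad\text{(error-state)}\qquad\text{or}\qquad |e|=\sigma|\zeta(x)|\quad\text{(error-library)} .
\end{equation}
Under Assumption~\ref{ass:lib}, the constants $\ell$ and $\omega$ in \cite[Theorems 1 and 2]{CDBT} are bounded independently of the region. Both policies then have a minimum inter-event time on all of $\R^n$.

\section{A lower bound for all triggering policies}\label{sec:lower}

\subsection{A planar system}

For $\alpha\ne-1$, take $\zeta(x)=(x_1,x_2,\sin x_1)$ and
\begin{equation}\label{eq:ex}
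\begin{aligned}
\dot x_1&=\alpha x_1-3\sin x_1+u_1, & u_1&=-(1+\alpha)\hat x_1+3\sin\hat x_1,\\
\dot x_2&=\alpha x_2+u_2, & u_2&=-(1+\alpha)\hat x_2 .
\end{aligned}
\end{equation}
Assumptions~\ref{ass:lib}--\ref{ass:contr} hold with $S=I$ and $\beta=2$. We consider policies such that, for all initial states and all $k$,
\begin{equation}\label{eq:H}
\varphi(t_{k+1}-t_k)\le\tfrac12,\qquad\text{where }\ \varphi(h):=\int_0^he^{\alpha s}\,ds .
\end{equation}
\emph{For $\alpha\le-2$, every policy satisfies \eqref{eq:H}.} For $\alpha>-2$, the condition is an upper bound on the inter-event times, equal to $1/2$ when $\alpha=0$.

The obstruction is aliasing. When $x_1$ is large, it crosses many periods of the sine between two samples. The plant's nonlinearity then averages out, while the controller sees only sampled values. If these all lie near multiples of $2\pi$, the term meant to cancel the nonlinearity acts as positive feedback. A policy could move its sampling times to prevent this. But when $x_2$ is much larger than $x_1$, such a move displaces $x_2$ by more than \eqref{eq:inc} allows. The next lemma makes this precise.

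\begin{lemma}\label{lem:alias}
There is $c\ge1$, depending only on $\alpha$, with the following property. Take a policy satisfying \eqref{eq:H}, $T\ge1$ and $p>0$. Let $N$ be the number of sampling times in $[0,T]$ of the solution from $\xi^0:=(0,p)$. Then there is $\rho\in[e^{cT},38^Ne^{cT}]$ such that, for $\xi^\pm:=(\rho\pm2,p)$, the conditions
\begin{equation}\label{eq:close}
\rho\le p,\qquad \max_{t\in[0,T]}|x(t;\xi^\pm)-x(t;\xi^0)|\le p\rho^{-2}e^{-cT}\quad\text{for both signs}
\end{equation}
imply $|x(t;\xi^+)-x(t;\xi^-)|>1$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Set $a:=2+|\alpha|$ and $\eta:=1/(4a)\le1/8$. Suppose that a scalar signal satisfies $\dot z=\alpha(z-\hat z)-\hat z+g(t)$ on $[t_k,t_{k+1})$. By variation of constants,
\begin{equation}\label{eq:voc}
z(t)=(1-\varphi)z(t_k)+\varphi\bar g,\qquad \varphi=\varphi(t-t_k)\in[0,\tfrac12],
\end{equation}
where $\bar g$ is a weighted average of $g$ over $[t_k,t]$.

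\emph{Step 1: choice of $\rho$.}
For any solution with $x_2(0)=p$, let $q:=x_2/p$. Then
\begin{equation}\label{eq:q}
\dot q=\alpha q-(1+\alpha)\hat q ,
\end{equation}
and \eqref{eq:voc} gives $q=(1-\varphi)\hat q\ge\hat q/2$. Thus $q$ and $\hat q$ are nonincreasing with values in $(0,1]$, and $\dot q$ has total variation at most $2a$. Moreover,
\[
-\dot q=e^{\alpha(t-t_k)}\hat q=(1+\alpha\varphi)\hat q\le aq .
\]
Hence $q(t)\ge e^{-at}$, and the first equality then gives $-\dot q(t)\ge e^{-at}$.

Let $q^0$ be this function for the solution from $\xi^0$, and let $\hat q^0$ be held at the sampling times of that solution. Then $\hat q^0$ takes $N$ values on $[0,T]$. Dirichlet's theorem \cite[Chapter XI]{HW} states that, for reals $\theta_1,\dots,\theta_N$ and an integer $H\ge1$, there is an integer $j\in[1,H^N]$ such that every $j\theta_i$ is within $1/H$ of an integer. Apply it with $H=38$ to the values of $e^{cT}\hat q^0/(2\pi)$, and set $\rho:=je^{cT}$. We obtain
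\begin{equation}\label{eq:dir}
\operatorname{dist}\big(\rho\hat q^0(t),2\pi\mathbb Z\big)\le2\pi/38\qquad\forall t\in[0,T].
\end{equation}

Assume \eqref{eq:close}. In Steps 2--4, $x$ is the solution from $\xi^+$ or $\xi^-$, with its own sampling times. We need no bound on their number.

\emph{Step 2: the plant's nonlinearity averages out.}
The signal $w:=x_1-\rho q$ satisfies $w(0)=\pm2$ and
\begin{equation}\label{eq:w}
\dot w=\alpha(w-\hat w)-\hat w+3\sin(\rho\hat q+\hat w)-3\sin x_1 .
\end{equation}
By \eqref{eq:voc} and induction on $k$, we have $|w|\le6$, and so $|\dot w|\le12a$. Since $\dot x_1=\rho\dot q+\dot w$,
\[
\sin x_1=-\frac1{\rho\dot q}\,\frac{d}{dt}\cos x_1-\frac{\dot w\sin x_1}{\rho\dot q}.
\]
On $[0,T]$, the function $1/\dot q$ is bounded by $e^{aT}$ and has total variation at most $2ae^{2aT}$. Integrating the first term by parts and using $\rho\ge e^{cT}$, we get for $t\le T$
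\begin{equation}\label{eq:avg}
\Big|\int_0^t\sin x_1\,ds\Big|\le e^{-cT}\big(2e^{aT}+2ae^{2aT}+12aTe^{aT}\big).
\end{equation}

\emph{Step 3: the sampled phases cannot move.}
Let $d:=q-q^0$ and $\Lambda:=\hat q-\hat q^0$. We have $d(0)=0$, and $|d|\le\rho^{-2}e^{-cT}$ on $[0,T]$ by \eqref{eq:close}. By \eqref{eq:q}, $(1+\alpha)\Lambda=\alpha d-\dot d$. Also $|\Lambda|\le1$, and $\Lambda$ has total variation at most $2$. Multiplying by $\Lambda$ and integrating $\Lambda\dot d$ by parts gives
\[
|1+\alpha|\int_0^T\Lambda^2\,dt\le(|\alpha|T+3)\rho^{-2}e^{-cT}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:freeze}
\rho\int_0^T|\Lambda|\,dt\le\Big(\frac{T(|\alpha|T+3)}{|1+\alpha|}\Big)^{1/2}e^{-cT/2}.
\end{equation}
Fix $c\ge1$ so large that the right-hand sides of \eqref{eq:avg} and \eqref{eq:freeze} are at most $\eta/6$ for all $T\ge1$. This choice depends only on $\alpha$.

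\emph{Step 4: two invariant intervals.}
Define
\[
v(t):=w(t)-3\int_0^t\big[\sin(\rho\hat q+\hat w)-\sin(\rho\hat q^0+\hat w)-\sin x_1\big]\,ds .
\]
Steps 2 and 3 give $|v-w|\le\eta$ on $[0,T]$. By \eqref{eq:w} and \eqref{eq:dir},
\[
\dot v=\alpha(w-\hat w)-\hat w+3\sin(\rho\hat q^0+\hat w)=\alpha(v-\hat v)-\hat v+3\sin\hat v+E(t),
\]
where $|E|\le(2|\alpha|+4)\eta+6\pi/38<1$. Then \eqref{eq:voc} reads
\[
v=(1-2\varphi)\hat v+2\varphi\,\frac{\hat v+3\sin\hat v+\bar E}{2},\qquad|\bar E|\le1 .
\]
On $[1,3]$, the function $v+3\sin v$ is concave, exceeds $3$ at both endpoints, and has maximum $\arccos(-1/3)+2\sqrt2<5$. So if $\hat v\in[1,3]$, then $v$ is a convex combination of two points of $[1,3]$. By symmetry, the same holds for $[-3,-1]$.

Since $v(0)=\pm2$, we conclude that on $[0,T]$ we have $w\ge7/8$ for $\xi^+$ and $w\le-7/8$ for $\xi^-$. Finally, $w=x_1-(\rho/p)x_2$ is a linear function of the state, of norm at most $\sqrt2$. The two solutions are therefore at distance at least $7/(4\sqrt2)>1$.
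\end{proof}

\subsection{Overshoot and inter-event times}

\begin{theorem}\label{thm:lower}
Let $\alpha\ne-1$. There is $C_\alpha>0$ such that the following holds for \eqref{eq:ex} under every policy satisfying \eqref{eq:H}, hence under every policy if $\alpha\le-2$.
\begin{itemize}
\item[(a)] Let the loop be $(M,\lambda)$-incrementally stable on $\B_R$ with $\lambda\le1$, and set $T:=\lambda^{-1}\log(4M)$. Then the solution from $(0,R/2)$ has at least $\frac1{11}\log R-C_\alpha T$ sampling times in $[0,T]$. If the policy has minimum inter-event time $\tau\in(0,1]$ on $\B_R$, then
\begin{equation}\label{eq:lower}
M\ge\tfrac14R^{\lambda\tau/C_\alpha}.
\end{equation}
\item[(b)] If the policy has a positive minimum inter-event time on $\R^2$, there is no class-$\mathcal{KL}$ function $\kappa$ such that $|x(t;\xi)-x(t;\xi')|\le\kappa(|\xi-\xi'|,t)$ for all $\xi,\xi'\in\R^2$ and $t\ge0$.
\end{itemize}
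\end{theorem}

\begin{proof}
For (a), note that $T\ge\log4>1$ and $M\le e^T$. Apply Lemma~\ref{lem:alias} with $p=R/2$, and suppose that $R\ge4\cdot38^{3N}e^{(4c+1)T}$. Then $p\ge2\rho^3e^{(c+1)T}$. Since $\rho>2$, we have $|\xi^\pm-\xi^0|\le2\rho\le p$, so $\xi^\pm\in\B_R$. By \eqref{eq:inc},
\[
|x(t;\xi^\pm)-x(t;\xi^0)|\le2\rho e^T\le p\rho^{-2}e^{-cT}.
\]
Thus \eqref{eq:close} holds, and
\[
1<|x(T;\xi^+)-x(T;\xi^-)|\le4Me^{-\lambda T}=1,
\]
a contradiction. As $3\log38<11$, it follows that $\log R\le11N+(4c+2)T$. With a minimum inter-event time $\tau\le1$, we also have $N\le1+T/\tau\le2T/\tau$. Both claims follow with $C_\alpha:=4c+24$.

For (b), suppose that $\kappa$ exists and choose $T\ge1$ with $\kappa(4,T)\le1$. Then $N$, and hence $\rho$, is bounded independently of $p$. The maximum in \eqref{eq:close} is at most $\kappa(2\rho,0)$, so \eqref{eq:close} holds for large $p$. Lemma~\ref{lem:alias} then gives $\kappa(4,T)>1$, a contradiction.
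\end{proof}

For $\alpha\le-2$, item (b) applies to both thresholds in \eqref{eq:thresholds}, however small $\sigma$ is. To obtain an open-loop unstable example with no restriction on the policy, take $\alpha=-2$ and append $\dot x_3=x_3+u_3$, $u_3=-2\hat x_3$. The plane $x_3=0$ is invariant under every policy, so the theorem carries over.

\section{A policy that attains the bound}\label{sec:upper}

\subsection{Randomized threshold}

Random sampling is a classical remedy for aliasing \cite{SS}, because Poisson sampling instants see time averages \cite{Wolff}. Fast renewal sampling of feedback loops is studied in \cite{IK}. Here we need a single realization to work for all initial states at once, and we need its gaps to be bounded above and below.

For $\mu>1$, let $E_0,E_1,\dots$ be independent exponential random variables with mean $\mu$, and set
\[
\Delta_k:=1+\min\{E_k,\mu\log\mu\},\qquad\bar\Delta:=1+\mu\log\mu,\qquad r_k:=\sum_{i<k}\Delta_i .
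\]
The sequence is drawn once and is shared by all solutions. With $V(x):=x^\top Sx$, $\tau>0$ and $\iota\in\{0,1\}$, the policy is
\begin{equation}\label{eq:policy}
t_{k+1}:=\inf\Big\{t>t_k:\int_{t_k}^t\nu(x(s))\,ds=\Delta_k\Big\},\qquad\nu(x):=\frac1\tau+\iota\log\big(1+V(x)\big).
\end{equation}
For $\iota=0$ this is the fixed schedule $t_k=\tau r_k$. For $\iota=1$ it is an event-triggering rule driven by the Lyapunov function obtained from data.

Call a continuous random function $\psi:[0,\infty)\to[-L,L]$ \emph{nonanticipating} if, for each $k$, $\psi(r_k+r)=\psi_k(r)$ for $r\in[0,\Delta_k]$, where $\psi_k:[0,\bar\Delta]\to[-L,L]$ is determined by $\Delta_0,\dots,\Delta_{k-1}$. We write $\hat\psi:=\psi(r_k)$ on $[r_k,r_{k+1})$.

\begin{lemma}\label{lem:pasta}
Let $0<\varepsilon\le L$ and $\mu:=(2L+1)/\varepsilon$. There are $\theta,C_0>0$, depending only on $L$ and $\varepsilon$, such that for every nonanticipating $\psi$ and all $\bar r,y\ge0$,
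\[
\mathbb P\Big(\sup_{0\le r_*\le r\le\bar r}\int_{r_*}^r(\hat\psi-\psi-\varepsilon)\,ds>C_0+y\Big)\le(1+\bar r)e^{-\theta y}.
\]
\end{lemma}

\begin{proof}
For $r\in(1,\bar\Delta)$, the density of $\Delta_k$ at $r$ equals $\mathbb P(\Delta_k>r)/\mu$. The remaining mass $1/\mu$ sits at $\bar\Delta$. Hence, for bounded measurable $\phi$,
\[
\mathbb E\Big[\mu\phi(\Delta_k)-\int_0^{\Delta_k}\phi\,ds\Big]=\phi(\bar\Delta)-\int_0^1\phi\,ds .
\]
Taking $\phi=1$ gives $\mathbb E\Delta_k=\mu$. Define
\[
Z_k:=\int_{r_k}^{r_{k+1}}(\hat\psi-\psi-\varepsilon)\,ds+\mu\big(\psi(r_{k+1})-\psi(r_k)\big).
\]
Taking $\phi=\psi_k$ gives $\mathbb E[Z_k\mid\Delta_0,\dots,\Delta_{k-1}]\le2L-\varepsilon\mu=-1$. Also $|Z_k|\le C_1:=(2L+\varepsilon)\bar\Delta+2L\mu$.

Hoeffding's lemma \cite{Hoeffding} states that $\mathbb Ee^{\theta Z}\le\exp(\theta\,\mathbb EZ+\theta^2C_1^2/2)$ whenever $|Z|\le C_1$. With $\theta:=2/C_1^2$, the sequence $\exp(\theta\sum_{k=i}^{j-1}Z_k)$, $j\ge i$, is therefore a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $e^{\theta y}$ with probability at most $e^{-\theta y}$.

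If $r_*\in[r_i,r_{i+1})$ and $r\in[r_j,r_{j+1})$, then $i\le r_i\le\bar r$, and the integral in the statement differs from $\sum_{k=i}^{j-1}Z_k$ by at most $C_0:=2C_1$. A union bound over $i$ ends the proof.
\end{proof}

\subsection{Incremental stability}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:lib}--\ref{ass:contr} hold, and let $\lambda\in(0,\beta/2)$ and $\delta\in(0,1)$. There are $\mu>1$ and $\tau_0,C>0$ such that, for each $\tau\in(0,\tau_0]$, each of the following holds for \eqref{eq:loop}, \eqref{eq:policy} with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For $\iota=0$, the policy has minimum inter-event time $\tau$ on $\R^n$. The loop is $(C(1+R)^{C\tau},\lambda)$-incrementally stable on $\B_R$, for all $R>0$ simultaneously.
\item[(b)] For $\iota=1$, the loop is $(C,\lambda)$-incrementally stable on $\R^n$. On each $\B_R$, the policy has minimum inter-event time $\big(1/\tau+\log(1+\|S\|R^2)\big)^{-1}$.
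\end{itemize}
\end{theorem}

\begin{proof}
Work in the coordinates $S^{1/2}x$, so that $V(x)=|x|^2$. Returning to the original coordinates changes only $C$. Write the loop as $\dot x=F:=f(x)+g(\hat x)$, where $f$ and $g$ come from $A\zeta$ and $BK\zeta$. Let $L\ge1$ bound the induced norms of their first and second derivatives. With $b:=\beta/2\le2L$, Assumption~\ref{ass:contr} becomes
\begin{equation}\label{eq:osl}
v^\top\big(Df(x)+Dg(x)\big)v\le-b|v|^2\qquad\forall x,v\in\R^n .
\end{equation}
Set $\varepsilon:=(b-\lambda)/4\le L/2$ and $\mu:=(2L+1)/\varepsilon$. Our first requirement on $\tau_0$ is
\begin{equation}\label{eq:tau1}
30L^2\bar\Delta\tau_0\le\varepsilon .
\end{equation}
All inter-event times are at most $h:=\tau\bar\Delta$, and \eqref{eq:tau1} gives $Lh\le1/60$, $6L\tau\le\varepsilon$ and $\nu\ge1/\tau\ge2$. Direct differentiation gives
\begin{equation}\label{eq:nu}
|D\nu(x)|\le1,\qquad|x|\,|D\nu(x)|\le2,\qquad|x|\,\|D^2\nu(x)\|\le3 .
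\end{equation}

\emph{Step 1: decay of the state.}
Let a signal satisfy $|\dot z|\le2L(|z|+|\hat z|)$ on a sampling interval. The supremum $d$ of $|z-\hat z|$ on that interval satisfies $d\le2Lh(d+2|\hat z|)$, so $d\le5Lh|\hat z|\le|\hat z|/2$. Hence
\begin{equation}\label{eq:hold}
|\hat z|\le2|z|,\qquad|z-\hat z|\le10Lh|z| .
\end{equation}
This applies to $z=x$. By \eqref{eq:osl}, $x^\top(f(x)+g(x))\le-b|x|^2$, and therefore
\begin{equation}\label{eq:decay}
|F|\le3L|x|,\qquad x^\top\dot x\le-(b-\varepsilon)|x|^2 .
\end{equation}
Thus $\nu(x(t))$ is nonincreasing. Since $\Delta_k\ge1$, both claims on inter-event times hold for every realization.

\emph{Step 2: the variational equation.}
Use the clock $r=\int_0^t\nu(x(s))\,ds$ as independent variable. Let $X(r;\xi)$ and $\vartheta(r;\xi)$ be the state and the physical time at clock value $r$. They satisfy
\[
\frac{dX}{dr}=\frac{f(X)+g(\hat X)}{\nu(X)},\qquad\frac{d\vartheta}{dr}=\frac1{\nu(X)} .
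\]
The sampling instants $r_k$ of this system do not depend on $\xi$. So $X$ and $\vartheta$ are smooth in $\xi$, and $\Gamma:=\partial_\xi X$ is continuous in $r$. In terms of the physical time of the solution from $\xi$,
\begin{equation}\label{eq:var}
\dot\Gamma=Df(x)\Gamma+Dg(\hat x)\hat\Gamma-\frac{F\,D\nu(x)}{\nu(x)}\Gamma,\qquad
\partial_\xi\vartheta=-\int_0^{\vartheta}\frac{D\nu(x)}{\nu(x)}\Gamma\,dt .
\end{equation}
By \eqref{eq:nu} and \eqref{eq:decay}, the third term of $\dot\Gamma$ has norm at most $6L\tau|\Gamma|\le\varepsilon|\Gamma|$. Hence \eqref{eq:hold} applies to $\Gamma$, which therefore never vanishes.

Let $U:=\Gamma/|\Gamma|$ and $\psi:=\langle U,Dg(x)U\rangle\in[-L,L]$. By \eqref{eq:hold}, $|U-\hat U|\le20Lh$ and $\big|\hat\Gamma/|\Gamma|-\hat U\big|\le10Lh$. It follows that
\[
\big\langle U,Dg(\hat x)\hat\Gamma/|\Gamma|\big\rangle\le\hat\psi+30L^2h\le\hat\psi+\varepsilon .
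\]
By \eqref{eq:osl}, $\langle U,Df(x)U\rangle\le-b-\psi$. Altogether,
\[
\frac d{dt}\log|\Gamma|\le-(b-3\varepsilon)+(\hat\psi-\psi-\varepsilon).
\]
Integrate this with $dt=dr/\nu$. The weight $1/\nu$ is positive and nondecreasing, so the second mean value theorem gives
\begin{equation}\label{eq:logG}
\log\frac{|\Gamma(r;\xi)|}{\sqrt n}\le-(b-3\varepsilon)\vartheta(r;\xi)+\frac1{\nu(X(r;\xi))}\sup_{0\le r_*\le r}\int_{r_*}^r(\hat\psi-\psi-\varepsilon)\,ds ,
\end{equation}
where $\psi$ is now a function of the clock. For fixed $\xi$, this function is nonanticipating: take for $\psi_k$ the function obtained when $\Delta_k=\bar\Delta$.

We also need a crude bound. By \eqref{eq:nu} and \eqref{eq:decay}, the first and second derivatives of $(x,\hat x)\mapsto F/\nu(x)$ along solutions are bounded by a constant times $1/\nu(x)$. Apply Gr\"onwall's inequality in physical time to the running maxima of the first and second variations. This gives $C_2>0$, depending only on $L$ and $n$, such that
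\begin{equation}\label{eq:crude}
|\Gamma|,\ |\partial_\xi\Gamma|,\ |\partial_\xi\vartheta|\ \le\ e^{C_2(1+\vartheta(r;\xi))}.
\end{equation}

\emph{Step 3: a countable set of initial states.}
For each integer $j\ge1$, choose a finite set $\mathcal N_j$ such that every point of $\B_{e^j}$ is within $e^{-(3C_2+b+1)j}$ of it. We can take $\log\#\mathcal N_j=O(j)$. Apply Lemma~\ref{lem:pasta} to each point of $\mathcal N_j$, with $\bar r=e^{3j}$ and $y=C_3j-C_0$. The total probability of failure is at most
\[
\sum_{j\ge1}\#\mathcal N_j\,(1+e^{3j})\,e^{-\theta(C_3j-C_0)} .
\]
This is at most $\delta$ for some $C_3\ge C_0$ that does not depend on $\tau$ or $\iota$. Our second and last requirement on $\tau_0$ is
\begin{equation}\label{eq:tau2}
8LC_3\tau_0\le\varepsilon .
\end{equation}
Fix a realization with no failure. By \eqref{eq:logG}, for all $j$, all $\xi'\in\mathcal N_j$ and all $r\le e^{3j}$,
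\begin{equation}\label{eq:net}
|\Gamma(r;\xi')|\le\sqrt n\exp\Big(-(b-3\varepsilon)\vartheta(r;\xi')+\frac{C_3j}{\nu(X(r;\xi'))}\Big).
\end{equation}

\emph{Step 4: all initial states.}
Take any $\xi$ and $r$, and set
\[
t:=\vartheta(r;\xi),\qquad j:=\big\lceil t+\log(1+|\xi|)+\log(1/\tau)\big\rceil .
\]
Then $|\xi|\le e^j$ and $r\le t\nu(\xi)\le j(e^j+2j)\le e^{3j}$. Move along the segment from $\xi$ to a nearest point $\xi'\in\mathcal N_j$, keeping $r$ fixed. As long as $\vartheta\le j+1$, the bound in \eqref{eq:crude} is at most $e^{3C_2j}$. So $X$, $\Gamma$ and $\vartheta$ change by at most $e^{-(b+1)j}<1$. Since $t\le j$, this remains true on the whole segment.

In particular, $\nu(X(r;\xi'))\ge\nu(x(t))-1\ge\nu(x(t))/2$, where $x(t)=x(t;\xi)$. From \eqref{eq:net},
\[
|\Gamma(r;\xi)|\le e^{-bt}+\sqrt n\,e^{b}\exp\Big(-(b-3\varepsilon)t+\frac{2C_3j}{\nu(x(t))}\Big).
\]
Note that $\tau(1+\log(1/\tau))\le1$. If $\iota=0$, this gives
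\[
j/\nu(x(t))\le1+\tau t+\tau\log(1+|\xi|).
\]
If $\iota=1$, we use $|\xi|\le e^{3Lt}|x(t)|$, which follows from \eqref{eq:decay}. Then
\[
\log(1+|\xi|)\le3Lt+\log(1+|x(t)|)\le3Lt+\nu(x(t)),\qquad\text{so}\qquad j/\nu(x(t))\le2+4L\tau t .
\]
By \eqref{eq:tau2} and $\lambda=b-4\varepsilon$, there is $C_4$, independent of $\tau$, such that
\begin{equation}\label{eq:Gfinal}
|\Gamma(r;\xi)|\le C_4\Pi(\xi)e^{-\lambda\vartheta(r;\xi)}\qquad\forall r\ge0,\ \xi\in\R^n .
\end{equation}
Here $\Pi(\xi):=(1+|\xi|)^{2C_3\tau}$ if $\iota=0$, and $\Pi(\xi):=1$ if $\iota=1$.

\emph{Step 5: comparison at equal physical times.}
With $t=\vartheta(r;\xi)$, write
\[
x(t;\xi')-x(t;\xi)=\big[X(r;\xi')-X(r;\xi)\big]+\big[x(t;\xi')-x(\vartheta(r;\xi');\xi')\big].
\]
Since $|\dot x|\le3L|x|$,
\begin{equation}\label{eq:limsup}
\limsup_{\xi'\to\xi}\frac{|x(t;\xi')-x(t;\xi)|}{|\xi'-\xi|}\le|\Gamma(r;\xi)|+3L|x(t)|\,|\partial_\xi\vartheta(r;\xi)| .
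\end{equation}
For $s\le t$, \eqref{eq:decay} gives $|x(t)|\le e^{-(b-\varepsilon)(t-s)}|x(s)|$. With \eqref{eq:nu}, \eqref{eq:var} and \eqref{eq:Gfinal}, the last term of \eqref{eq:limsup} is at most
\[
6L\tau C_4\Pi(\xi)\int_0^te^{-(b-\varepsilon)(t-s)}e^{-\lambda s}\,ds\le C_4\Pi(\xi)e^{-\lambda t}.
\]
So \eqref{eq:limsup} is at most $2C_4\Pi(\xi)e^{-\lambda t}$ for all $\xi$ and $t$. Applying this along the segment between two initial states proves (a) and (b).
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\subsubsection*{Sharpness}

Theorems~\ref{thm:lower}(a) and \ref{thm:upper}(a) together give the following.

\begin{corollary}
Consider \eqref{eq:ex} with $\alpha\le-2$ and fix $\lambda\in(0,1)$. Let $M^\star(R,\tau)$ be the infimum of the overshoots on $\B_R$ over all policies with minimum inter-event time $\tau$ on $\B_R$. There are $C,\tau_0>0$ such that
\[
\tfrac14R^{\tau/C}\le M^\star(R,\tau)\le CR^{C\tau}\qquad\forall R\ge1,\ \tau\in(0,\tau_0].
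\]
\end{corollary}

For the same loop, \eqref{eq:lower} shows that a policy achieving \eqref{eq:inc} on $\R^2$ has minimum inter-event time $O(1/\log R)$ on $\B_R$. Hence the order in Theorem~\ref{thm:upper}(b) cannot be improved over the class.

\subsubsection*{Tuning from data}

The parameters $\mu$ and $\tau_0$ depend only on $n$, $\beta$, $\lambda$, $\delta$ and $L$. The contractive design returns $S$ and $\beta$, and \cite[Lemma 1 and (20)]{CDBT} express $A+BK$ and $BK$ through data. Together with bounds on the derivatives of the known library, these give $L$. By \eqref{eq:decay}, the origin is globally exponentially stable for every realization. Only the incremental estimate depends on the draw.

\subsubsection*{Changing the controller}

The lower bound is due to the sampled nonlinear part of the gain $K=[K_1\ K_2]$. A standard high-gain argument, cf.\ \cite{MS}, removes that part. In coordinates with $S=I$, completing the square gives, for $\gamma>0$,
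\[
v^\top\big(AD\zeta(x)+BK_1-\gamma BB^\top\big)v\le-\Big(\frac\beta2-\frac{\|K_2DQ(x)\|^2}{4\gamma}\Big)|v|^2 .
\]
So $u=(K_1-\gamma B^\top)x$ is contractive for large $\gamma$. For this linear law, Step 1 of the proof of Theorem~\ref{thm:upper} applies to the difference of two periodically sampled solutions. It yields \eqref{eq:inc} on $\R^n$ for small periods. Theorem~\ref{thm:lower} is thus a limit of emulation, and it does not extend to the joint design of controller and policy.

\section{An example for the two thresholds}\label{sec:example}

In Theorem~\ref{thm:upper}(a), the exponent of $R$ tends to zero with $\tau$. This can fail for the policies \eqref{eq:thresholds}, even with a single input.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $z\in\R^2$, define
\[
\phi(z):=\chi\Big(\frac{z_2^3}{1+z_1^2}\Big)\cos\Big(\frac{z_1}{z_2}\log z_2\Big),
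\]
with $\phi(z):=0$ where $z_2^3\le1+z_1^2$. On the support of $\phi$ we have $z_2\ge1$ and $|z_1|\le z_2^{3/2}$. There, both $(z_1/z_2)\log z_2$ and the logarithm of the argument of $\chi$ have bounded first and second derivatives. Hence so does $\phi$. With $x=(y,z)\in\R^3$ and $Q(x)=\phi(z)\sin y$, consider
\begin{equation}\label{eq:ex2}
\dot y=-y-3\phi(z)\sin y+u,\qquad\dot z=-z,\qquad u=3\phi(\hat z)\sin\hat y .
\end{equation}
Assumptions~\ref{ass:lib}--\ref{ass:contr} hold, so Theorem~\ref{thm:upper} applies to this loop.

\begin{proposition}\label{prop:thresholds}
Let $\sigma\in(0,1/3]$ and $h:=\log(1+\sigma)$. Implement \eqref{eq:ex2} with either threshold in \eqref{eq:thresholds}, or with sampling period $h$. If the loop is $(M,\lambda)$-incrementally stable on $\B_R$, then $M\ge h^3R/4000$.
\end{proposition}

\begin{proof}
Set $\omega:=2\pi/h$. Let $j$ be the largest integer with $2\omega e^{jh}\le R$, and let $k$ be the largest integer with $e^{(j-k)h}\ge4\omega^2$. Since $e^{2h}\le2$,
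\[
e^{kh}\ge\frac{Re^{-2h}}{8\omega^3}\ge\frac{h^3R}{4000}.
\]
It suffices to prove $M\ge e^{kh}$. This is trivial for $k\le0$, so let $k\ge1$.

Take $y(0)=0$ and $z(0)=e^{jh}(\omega,1)$, which is an interior point of $\B_R$. Along this solution $y=0$ and $Q=0$. Both conditions in \eqref{eq:thresholds} reduce to $e^{t-t_i}-1=\sigma$, so all three policies sample at the times $t_i=ih$. On $[0,kh]$ we have $z_2\ge4\omega^2$ and $z_1=\omega z_2$. The cutoff therefore equals $1$, and $\phi(z(t))=\cos\omega t$. In particular $\phi(\hat z)=1$.

Now perturb $y(0)$ to $y_0\ne0$. The threshold crossings above are transversal, so the first $k+1$ sampling times are continuous in $y_0$ at $0$. Also $y=O(|y_0|)$ on $[0,kh]$. Hence, as $y_0\to0$, the ratio $y/y_0$ converges to the solution of
\[
\dot w=-(1+3\cos\omega t)w+3\hat w,\qquad w(0)=1,
\]
sampled with period $h$. By Jensen's inequality and $h\le1/3$, each period multiplies $w$ by
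\[
e^{-h}+3\int_0^h\exp\Big(s-h+\frac3\omega\sin\omega s\Big)ds\ \ge\ e^{-h}(1+3h)\ \ge\ e^h .
\]
Thus \eqref{eq:inc} gives $M\ge w(kh)\ge e^{kh}$.
\end{proof}

To keep the overshoot of \eqref{eq:ex2} bounded on $\B_R$ with $\sigma\le1/3$, these policies must use $h=O(R^{-1/3})$. Policy \eqref{eq:policy} does so with a minimum inter-event time of order $1/\log R$.

\section{Concluding remarks}

For globally contractive loops whose libraries have bounded first and second derivatives, a constant sampling rate preserves stability of the origin. Preserving incremental exponential stability with the same controller takes, in the worst case, a rate of order $\log R$ on the ball of radius $R$. No triggering policy improves on this order, and a randomized one attains it.

Two questions remain open. The lower bound for all policies uses a second input, and we do not know whether it holds for single-input loops. The upper bound relies on a random draw, and we do not know an explicit sequence that achieves it for a given trigonometric library.

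\begin{thebibliography}{99}

\bibitem{Angeli} D.~Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47(3):410--421, 2002.

\bibitem{CDBT} H.~Chen, C.~De Persis, A.~Bisoffi, P.~Tesi. Event-triggered control of nonlinear systems from data. arXiv:2512.01938, 2025.

\bibitem{CBD} Y.~Chen, F.~Bullo, E.~Dall'Anese. Sampled-data systems: stability, contractivity and single-iteration suboptimal MPC. arXiv:2505.18336, 2025.

\bibitem{HW} G.~H.~Hardy, E.~M.~Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, 5th edition, 1979.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HDT} Z.~Hu, C.~De Persis, P.~Tesi. Enforcing contraction via data. arXiv:2401.07819, 2024.

\bibitem{IK} S.~R.~Iyer, V.~Kumar. Fast random sampling and small noise analysis for stochastic control models. arXiv:2603.16399, 2026.

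\bibitem{LS} W.~Lohmiller, J.-J.~E.~Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem{MS} I.~R.~Manchester, J.-J.~E.~Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. \emph{IEEE Trans. Automat. Control}, 62(6):3046--3053, 2017.

\bibitem{PF} P.~Pepe, E.~Fridman. On global exponential stability preservation under sampling for globally Lipschitz time-delay systems. \emph{Automatica}, 82:295--300, 2017.

\bibitem{Pro} A.~V.~Proskurnikov. Does sample-time emulation preserve exponential stability? In \emph{Proc. 23rd ACM Int. Conf. on Hybrid Systems: Computation and Control}, 2020.

\bibitem{SS} H.~S.~Shapiro, R.~A.~Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8(2):225--248, 1960.

\bibitem{Tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52(9):1680--1685, 2007.

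\bibitem{Wolff} R.~W.~Wolff. Poisson arrivals see time averages. \emph{Oper. Res.}, 30(2):223--231, 1982.

\end{thebibliography}

\end{document}
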